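\documentclass[10pt]{llncs}
\usepackage{times}
\usepackage{latexsym, amssymb, amsmath}

\newtheorem{mytheorem}{Theorem}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\valsym}{\mbox{\sc ValSymBreak}}

\title{When Does Value Precedence\\ Break All Value Symmetry?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A precedence constraint requires one value to be used before another along a
fixed ordering of the variables. Such constraints can break any group of value
symmetries if every solution uses every value. We determine which groups they
can break when values may be left unused. Some set of precedence constraints
keeps exactly one assignment in each symmetry class, for every number of
variables, iff the group is built by direct and wreath products from the
geometric groups of Cameron and Deza. This condition can be tested in
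polynomial time. For some other groups on $m$ values, even precedence between
sets of values needs $2^{m/4}$ constraints.
\end{abstract}

\section{Introduction}

A popular way to break value symmetry is to prescribe the order in which values
are first used. In a timetable with identical rooms, for instance, we may insist
that room 2 is not used until room 1 has been. Puget showed that a linear number
of such precedence constraints will break \emph{any} group of value symmetries,
provided each solution uses all the values \cite{pcp05}. Two devices have been
suggested for other problems: we append variables that take every value, or we
give unused values a dummy first occurrence \cite{pcp05,wcp07}. These work for
interchangeable values, and Puget's result is sometimes quoted without its
proviso \cite{waaai12}. For which groups can the proviso really be dropped?

We give a complete answer. The groups are the direct and wreath products,
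nested to any depth, of geometric groups. They include rotations, affine groups
and two Mathieu groups. They exclude the reversal of four or more values. For
any group outside this class, every set of precedence constraints along a fixed
variable ordering either loses a whole symmetry class or keeps symmetric
solutions on some problem. For certain groups, polynomially many precedence
constraints between \emph{sets} of values do not suffice either. For groups
inside the class, we determine to within one the level of local consistency at
which Puget's decomposition detects every dead end of the symmetry breaking
constraints.

\section{Background}

We have variables $X_1,\ldots,X_n$, in a fixed order, which take values from
$V=\{1,\ldots,m\}$. A group $\Sigma$ of permutations of $V$ acts on assignments
by renaming the values. Its orbits are the \emph{symmetry classes}. A set of
constraints is \emph{sound} iff, for every $n$, it accepts at least one
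assignment in each class. It is \emph{complete} iff it always accepts at most
one, and \emph{exact} iff it is both sound and complete. Any class is the set of
solutions of some problem with the symmetries $\Sigma$, so these are the
guarantees needed by a method that knows only the group. One exact constraint is
$\valsym(\Sigma,[X_1,\ldots,X_n])$, which accepts the lexicographically least
member of each class \cite{clgr,wcp07}.

For distinct values $u$ and $v$, the \emph{precedence constraint} $u\prec v$
holds iff every occurrence of $v$ comes after some occurrence of $u$
\cite{llcp04}. More generally, for disjoint sets of values $A$ and $B$, the
\emph{set precedence constraint} $A\prec B$ holds iff every occurrence of a value
in $B$ comes after some occurrence of a value in $A$.

A \emph{word} is a sequence of distinct values. It is \emph{full} iff it contains
all of $V$. The word of an assignment lists its values in order of first
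occurrence. Set precedence constraints depend only on this word, and a symmetry
fixes an assignment iff it fixes its word. We can therefore count the accepted
members of a class by counting accepted words. Every non-empty word arises once
$n\geq m$, so all our negative results hold for each such $n$. Note that every
prefix of an accepted word is accepted.

For $U\subseteq V$, let $\Sigma[U]$ be the subgroup of symmetries that fix every
value outside $U$. We regard it as acting on $U$. A non-empty set $J$ is a
\emph{Jordan set} iff $\Sigma[J]$ is transitive on $J$. That is, any value in $J$
can be mapped to any other without disturbing the values outside $J$. We count
singletons as Jordan sets. We need two standard facts (see, for example,
\cite{dm}).
\begin{description}
\item[(J1)] The image of a Jordan set under a symmetry is a Jordan set. So is the
union of two Jordan sets that meet.
\item[(J2)] If $\Sigma[U]$ preserves a partition of $U$, then a Jordan set
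$J\subseteq U$ either lies inside one part or is a union of parts.
\end{description}
The first is immediate. For the second, suppose a part meets $J$ and also
contains a value outside $J$. Then $\Sigma[J]$ maps this part to itself, so the
part contains $J$.

We call $\Sigma$ \emph{hierarchical} iff, for every $U$, every orbit of
$\Sigma[U]$ is a Jordan set. If $\Sigma$ is hierarchical then so is each
$\Sigma[U]$.

\section{Puget's decomposition}

Puget introduces a variable $Z_v$ for the first position at which $v$ is used. It
is linked to the problem by $X_i=v\rightarrow Z_v\leq i$ and
$Z_v=i\rightarrow X_i=v$ for $1\leq i\leq n$. We give $Z_v$ the domain
$\{1,\ldots,n\}\cup\{n+v\}$. The dummy value $n+v$ signals that $v$ is unused,
and has the same effect as appending a variable $X_{n+v}=v$.

The \emph{basic orbit} $\Delta_v$ is the orbit of $v$ under
$\Sigma[\{v,\ldots,m\}]$. Puget requires $Z_v<Z_u$ for all
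$u\in\Delta_v\setminus\{v\}$. As $v<u$, this is just the constraint $v\prec u$.
The basic orbits are \emph{nested}: if $v<u$, then $\Delta_u$ is either contained
in $\Delta_v\setminus\{v\}$ or disjoint from $\Delta_v$. This is because the
group defining $\Delta_u$ fixes $v$ and is a subgroup of the group defining
$\Delta_v$. The values thus form a forest in which $\Delta_v$ is the subtree
rooted at $v$. It is enough to post $Z_v<Z_u$ when $v$ is the parent of $u$,
which gives at most $m-1$ ordering constraints. We recall why this works on
surjections.

\begin{mytheorem}[Puget \cite{pcp05}] \label{puget}
Every class of full words contains exactly one word accepted by Puget's
decomposition.
\end{mytheorem}
\myproof
A full word is accepted iff each $v$ is the earliest value of $\Delta_v$ in it.
Take any full word. For $v=1,\ldots,m$ in turn, apply a symmetry in
$\Sigma[\{v,\ldots,m\}]$ that maps the earliest value of $\Delta_v$ to $v$. Later
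steps fix $v$ and preserve $\Delta_v$, so the result is accepted. Now suppose $w$
is accepted and $\sigma$ is not the identity. Let $v$ be the least value moved by
$\sigma$. Then $\sigma$ preserves $\Delta_v$, so the earliest value of $\Delta_v$
in $\sigma(w)$ is $\sigma(v)\neq v$. Hence $\sigma(w)$ is rejected.
\myqed

Since every word is a prefix of a full word, the decomposition is sound for all
groups. However, it need not be complete. Suppose $m=4$ and the only non-trivial
symmetry is the reversal $v\mapsto 5-v$. The only ordering constraint is
$Z_1<Z_4$. This accepts both $X_1=2$, $X_2=3$ and its mirror image $X_1=3$,
$X_2=2$. If we order the dummy values the other way, we lose both. In general, we
can say exactly how many values must be unused before the method fails.

\begin{mytheorem} \label{threshold}
Let $t$ be the size of the smallest basic orbit that is not a Jordan set, with
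$t=\infty$ if there is none. Puget's decomposition accepts exactly one word in
each class that omits fewer than $t$ values. If $t$ is finite, it accepts at
least two words in some class that omits exactly $t$ values.
\end{mytheorem}
\myproof
Suppose $w$ and $\sigma(w)$ are both accepted, and that $w$ omits a set $U$ of
fewer than $t$ values. For $v\in U$, no value of $\Delta_v$ occurs in $w$. Thus
$\Delta_v\subseteq U$, and $\Delta_v$ is a Jordan set. Append to $\sigma(w)$ its
missing values in increasing order. This gives an accepted full word $y$. The
word $\sigma^{-1}(y)$ starts with $w$. For each $v\in U$ in increasing order,
apply to this word a symmetry in $\Sigma[\Delta_v]$ that maps the earliest value
of $\Delta_v$ to $v$. No step alters the prefix $w$. By nesting, no step undoes
an earlier one. Each $v\notin U$ is already earliest in $\Delta_v$, as $w$ is
accepted. We thus obtain an accepted full word that starts with $w$ and is
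symmetric to $y$. By Theorem \ref{puget}, it equals $y$. Hence $w=\sigma(w)$.

Now suppose $\Delta_v$ is not a Jordan set. Let $w$ list $V\setminus\Delta_v$ in
increasing order. By nesting, $w$ is accepted. Choose $u\in\Delta_v$ outside the
orbit of $v$ under $\Sigma[\Delta_v]$. By soundness, some $\sigma(wu)$ is
accepted, and so is its prefix $\sigma(w)$. If $\sigma(w)=w$, then
$\sigma\in\Sigma[\Delta_v]$ and $\sigma(u)\in\Delta_v\setminus\{v\}$. The word
$\sigma(wu)$ would then violate $v\prec\sigma(u)$. Hence $w$ and $\sigma(w)$ are
distinct accepted words.
\myqed

\section{Value precedence}

When Puget's constraints are incomplete, we might try to renumber the values, or
to choose quite different precedence constraints. We now show that neither can
restore completeness. We first relate exact constraints to the orbits that the
GE-tree method \cite{getree} computes during search.

\begin{mytheorem} \label{extend}
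Suppose a collection of set precedence constraints is exact. Let $w$ be an
accepted word, and $U$ the set of values that it omits. Then every orbit of
$\Sigma[U]$ contains exactly one value $v$ such that $wv$ is accepted.
\end{mytheorem}
\myproof
Two such values would give two symmetric accepted words. For existence, take any
$u\in U$. Some $\sigma(wu)$ is accepted. Its prefix $\sigma(w)$ is accepted too,
so $\sigma(w)=w$ by completeness. Thus $\sigma\in\Sigma[U]$, and we can take
$v=\sigma(u)$.
\myqed

\begin{mytheorem} \label{equiv}
For any group $\Sigma$ of value symmetries, the following are equivalent:
\begin{enumerate}
\item some set of precedence constraints is exact;
\item $\Sigma$ is hierarchical;
\item Puget's decomposition is exact for every numbering of the values;
\item Puget's decomposition is exact for some numbering of the values.
\end{enumerate}
Given generators of $\Sigma$, we can decide in polynomial time whether they hold.
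\end{mytheorem}
\myproof
In a hierarchical group every basic orbit is a Jordan set, so (2) implies (3) by
Theorem \ref{threshold}. Clearly (3) implies (4), and (4) implies (1).

Assume (1). View the constraints $u\prec v$ as the arcs of a directed graph. This
graph is acyclic, since some full word is accepted. Let $R_v$ be the set of
values reachable from $v$, including $v$. Call $U$ \emph{closed} iff
$R_v\subseteq U$ for all $v\in U$. A \emph{source} of $U$ is a value in $U$ with
no arc entering it from $U$. A closed set is the union of the sets $R_v$ over its
sources. If $U$ is closed, then deleting $U$ from an accepted full word leaves an
accepted word $w$, and $wv$ is accepted iff $v$ is a source of $U$. By Theorem
\ref{extend}, each orbit of $\Sigma[U]$ therefore contains exactly one source.

We claim that, for closed $U$, the orbit of a source $v$ under $\Sigma[U]$ is
$R_v$. We use induction on $|U|$. If $v$ is the only source, then there is one
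orbit, and it is $U=R_v$. Otherwise, given a source $v$, pick another source
$v'$. The set $U\setminus\{v'\}$ is closed and has $v$ as a source. By induction,
$R_v$ is an orbit of $\Sigma[U\setminus\{v'\}]$, so it lies inside the orbit of
$v$ under $\Sigma[U]$. This holds for every source. The sets $R_v$ cover $U$,
whilst the orbits of different sources are disjoint. Hence every inclusion is an
equality, which proves the claim.

Taking $U=R_v$ in the claim shows that each $R_v$ is a Jordan set. The orbits of
$\Sigma[U]$ are thus Jordan sets whenever $U$ is closed. Finally, let $U$ be
arbitrary, and let $w$ list $V\setminus U$. Some $\sigma(w)$ is accepted, so
$\sigma(U)$ is closed. As $\sigma$ maps the orbits of $\Sigma[U]$ to those of
$\Sigma[\sigma(U)]$, the former are Jordan sets too. This proves (2).

By Theorem \ref{threshold}, the four conditions hold iff the $m$ basic orbits are
Jordan sets. To test this, we compute $2m$ pointwise stabilizers and their
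orbits, which takes polynomial time \cite{seress}.
\myqed

For interchangeable values, Walsh showed that lexicographical ordering
constraints for a linear number of symmetries are complete \cite{wcp07}. This
extends to all hierarchical groups. Moreover, Puget's decomposition then selects
the same assignments.

\begin{mytheorem} \label{lex}
If $\Sigma$ is hierarchical, then Puget's decomposition accepts the same
assignments as $\valsym(\Sigma,[X_1,\ldots,X_n])$. Both are equivalent to posting
$[X_1,\ldots,X_n]\leq_{\rm lex}[\sigma(X_1),\ldots,\sigma(X_n)]$ for at most
$m-1$ suitable symmetries $\sigma$.
\end{mytheorem}
\myproof
For each value $u$ with a parent $v$, choose $\sigma_u\in\Sigma[\Delta_v]$ with
$\sigma_u(u)=v$. Suppose an assignment violates Puget's constraints. Consider the
first position at which some value $u$ occurs although its parent $v$ has not.
The prefix before this position is accepted and omits $v$, so it omits all of
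$\Delta_v$. Thus $\sigma_u$ fixes the prefix and maps $u$ to $v<u$. The
lexicographical constraint for $\sigma_u$ is therefore violated. It follows that
the constraints for the $\sigma_u$ imply Puget's constraints. They are in turn
implied by $\valsym$. As $\valsym$ and Puget's constraints are both exact, all
three are equivalent.
\myqed

\section{Geometric groups}

It remains to identify the hierarchical groups. A group $\Sigma$ is
\emph{geometric} iff every $\Sigma[U]$ has at most one orbit with more than one
value \cite{cd}. In other words, whichever values we fix, those that can still
move are all symmetric to each other. Examples are the symmetric and alternating
groups, the rotations $v\mapsto v+c \pmod m$, the rotations of a cube acting on
its faces, and the groups $GL(d,q)$ and $AGL(d,q)$ acting on vectors.

We can combine groups in two ways. A \emph{direct product} lets several groups
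act independently on disjoint sets of values. If $N$ is transitive on $B$ and $K$
is transitive on $C$, the \emph{wreath product} $N\wr K$ acts on $B\times C$. It
permutes the copies of $B$ according to $K$, and applies an independent member of
$N$ within each copy. We will show that these operations produce all hierarchical
groups from the geometric ones. We start with direct products.

\begin{mytheorem} \label{direct}
A hierarchical group $\Sigma$ is the direct product of the groups $\Sigma[O]$,
where $O$ ranges over its orbits.
\end{mytheorem}
\myproof
Let $H\subseteq\Sigma$ be this product. Take any $\sigma\in\Sigma$ other than the
identity, and let $v$ be the least value that it moves. Then
$\sigma(v)\in\Delta_v$. As $\Delta_v$ is a Jordan set, some
$\tau\in\Sigma[\Delta_v]$ maps $\sigma(v)$ to $v$. As $\Delta_v$ lies in one
orbit, $\tau\in H$. Now $\tau\sigma$ fixes $1,\ldots,v$. By repeating this step
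we reach the identity. Hence $\sigma\in H$.
\myqed

We say that a transitive group \emph{splits} iff it preserves a partition of the
values into two or more Jordan sets, each with two or more values. The next
theorem is the heart of the classification. Its proof begins with the classical
device of considering a largest proper Jordan set.

\begin{mytheorem} \label{nosplit}
A transitive hierarchical group that does not split is geometric.
\end{mytheorem}
\myproof
We use induction on $m$, the case $m=1$ being trivial. Let $J$ be a largest
Jordan set other than $V$. If $|J|=1$, then $\Sigma[U]$ is trivial for all
$U\neq V$, and $\Sigma$ is geometric. Suppose then that $|J|>1$. The images of
$J$ cover $V$. As $\Sigma$ does not split, two distinct images meet. By (J1) and
the choice of $J$, their union is $V$. Thus $|J|>m/2$. It follows that \emph{any}
two distinct images meet, and so have union $V$. The complements of the images
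therefore form a partition of $V$ preserved by $\Sigma$. We call its parts
\emph{cells}.

The orbits of the groups $\Sigma[F]$, as $F$ ranges over the cells, form a
partition into Jordan sets that $\Sigma$ preserves. As $\Sigma$ does not split,
they are singletons. Hence:
\[
\mbox{no cell contains a Jordan set with more than one value.} \tag{$*$}
\]
Let $F$ be any cell and let $v\in F$. The stabilizer $\Sigma[V\setminus\{v\}]$
preserves $F$, and its orbits are Jordan sets. By $(*)$, it fixes every value in
$F$. It therefore equals $H=\Sigma[V\setminus F]$. This group is hierarchical,
and is transitive on $V\setminus F$ since that set is an image of $J$.

We claim that $H$ does not split. Suppose that it preserves a partition of
$V\setminus F$ into Jordan sets $B_1,\ldots,B_r$ of size $b$, where $r,b\geq 2$.
By $(*)$, and (J2) applied to the cells, each $B_i$ is a union of at least two
cells. In particular, $|F|<b$. As $\Sigma$ is transitive on the cells, for every
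cell $F'$ the group $\Sigma[V\setminus F']$ likewise preserves a partition into
$r$ Jordan sets of size $b$. We call these the blocks of $F'$. By (J2), a Jordan
set disjoint from $F'$ lies inside a block of $F'$ or is a union of such blocks.

Take a cell $F'\subseteq B_1$. The Jordan sets $B_2,\ldots,B_r$ have size $b$ and
are disjoint from $F'$, so they are blocks of $F'$. The remaining block must be
$(F\cup B_1)\setminus F'$. This Jordan set meets $B_1$, as $B_1$ contains a
second cell. By (J1), $F\cup B_1$ is a Jordan set. Now take a cell
$F''\subseteq B_2$. The set $F\cup B_1$ is disjoint from $F''$, and its size lies
strictly between $b$ and $2b$. It can be neither inside a block of $F''$ nor a
union of such blocks. This contradiction proves the claim.

By induction, $H$ is geometric. Any $U\neq V$ misses some value $v$. If $F$ is
the cell of $v$, then $\Sigma[U]$ fixes $F$ pointwise and acts on $U\setminus F$
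as $H[U\setminus F]$. It thus has at most one non-trivial orbit. The same is true
of $\Sigma[V]$ by transitivity. Hence $\Sigma$ is geometric.
\myqed

We can now answer the question posed in the introduction.

\begin{mytheorem} \label{main}
A group of value symmetries has an exact set of precedence constraints iff it can
be obtained from geometric groups by repeatedly taking direct and wreath
products.
\end{mytheorem}
\myproof
By Theorem \ref{equiv}, we must show that these are the hierarchical groups. If
$\Sigma$ is geometric and $O$ is the non-trivial orbit of $\Sigma[U]$, then
$\Sigma[U]$ moves nothing outside $O$, so $O$ is a Jordan set. Geometric groups
are thus hierarchical. Direct products clearly preserve the property. Consider
$\Sigma=N\wr K$ with $N$ and $K$ hierarchical, and let $U\subseteq B\times C$. Let
$U_c=\{b \mid (b,c)\in U\}$ and $D=\{c \mid U_c=B\}$. A symmetry in $\Sigma[U]$
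keeps in place each copy of $B$ not indexed by $D$. Hence $\Sigma[U]$ is the
direct product of the groups $N[U_c]$ for $c\notin D$, and of a group that
permutes the other copies by $K[D]$ and applies $N$ freely within them. Its
orbits are the orbits of the $N[U_c]$, and the sets $B\times O$ for orbits $O$ of
$K[D]$. All of these are Jordan sets of $\Sigma$.

Conversely, let $\Sigma$ be hierarchical. We use induction on $m$. If $\Sigma$ is
not transitive, we apply Theorem \ref{direct}. If it is transitive and does not
split, we apply Theorem \ref{nosplit}. Suppose then that it splits. Let $B$ be
one part, let $N=\Sigma[B]$, and let $K$ be the group induced on the parts.

We first show that any $\sigma$ with $\sigma(B)=B$ agrees on $B$ with a member of
$N$. As $N$ is transitive, we may compose with a member of $N$ and assume that
$\sigma$ fixes some $v\in B$. The group $\Sigma[V\setminus\{v\}]$ is hierarchical
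and preserves $B\setminus\{v\}$. By Theorem \ref{direct}, it is the direct
product of $\Sigma[B\setminus\{v\}]$ and $\Sigma[V\setminus B]$. The first
component of $\sigma$ is the required member of $N$.

Identify each part with $B$ by means of some symmetry that maps $B$ onto it. By
what we have just shown, $\Sigma\subseteq N\wr K$. On the other hand, $\Sigma$
contains the copy of $N$ on each part, and induces $K$ on the parts. Hence
$\Sigma=N\wr K$. The group $N=\Sigma[B]$ is hierarchical. If $D$ is a set of
parts and $O$ is an orbit of $K[D]$, then $B\times O$ is an orbit of
$\Sigma[B\times D]$. It is thus a Jordan set, which makes $K[O]$ transitive on
$O$. So $K$ is hierarchical too. Both $N$ and $K$ act on fewer than $m$ points,
and the induction hypothesis applies to them.
\myqed

The proof is elementary, but the result can be combined with deeper work. Using
the classification of finite simple groups, Maund listed the transitive geometric
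groups with non-trivial point stabilizers \cite{maund} (see also \cite{kantor}).
The primitive geometric groups are the cyclic groups of prime order, the sharply
$k$-transitive groups for $k\geq 2$ (which include the symmetric and alternating
groups, $M_{11}$ and $M_{12}$), $AGL(d,q)$, $GL(d,2)$ on non-zero vectors, $A_7$
on 15 points, and $2^4{:}A_7$ on 16 points. A primitive group cannot split, so
these are the only primitive groups with an exact set of precedence constraints.

Several everyday symmetries are not hierarchical. By Theorem \ref{direct}, a
hierarchical group of order two moves only two values. This rules out the
reversal of $m\geq 4$ values. Applied to the stabilizer of a value, it also rules
out the rotations and reflections of a round table with $m\geq 5$ seats. Finally,
suppose values are pairs of a day and a room, with at least two interchangeable
days and three interchangeable rooms. If rooms can be permuted separately on each
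day, we have a wreath product. If the same permutation must be applied on all
days, the group is not hierarchical. Once we fix one pair, the other rooms on
that day form an orbit that is not a Jordan set.

\section{Set precedence}

Outside the hierarchical groups, precedence constraints may miss completeness by
a wide margin.

\begin{mytheorem}
Let $m=2r$, and let $\Sigma$ apply an arbitrary permutation simultaneously to two
copies of a set of $r$ values. Every sound set of precedence constraints accepts
at least $\sqrt{r!}$ words in some class.
\end{mytheorem}
\myproof
The words that list all of the $j$th copy, and nothing else, form one class. Let
$e_j\geq 1$ of them be accepted. As each copy can be used without the other, no
constraint links the two copies. Now consider the words that list the first copy
and then the second. There are $(r!)^2$ of these, they form $r!$ classes, and
$e_1e_2$ of them are accepted. By soundness, $e_1e_2\geq r!$.
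\myqed

A natural remedy is to use set precedence constraints. These need no new
variables, as $A\prec B$ compares the least $Z_a$ for $a\in A$ with the least
$Z_b$ for $b\in B$. They also capture lexicographical ordering. Indeed,
$[X_1,\ldots,X_n]\leq_{\rm lex}[\sigma(X_1),\ldots,\sigma(X_n)]$ is the
constraint $\{v \mid v<\sigma(v)\}\prec\{v \mid v>\sigma(v)\}$.

Every group has an exact collection of at most $2^m$ such constraints. For each
$U$, let $A$ contain the least value of each non-trivial orbit of $\Sigma[U]$,
let $B$ contain the other values of these orbits, and post $A\prec B$. If an
assignment violates this constraint, a member of $\Sigma[U]$ makes it smaller.
Conversely, if some symmetry makes it smaller, with the first change at position
$i$, then it violates the constraint for the set $U$ of values unused before $i$.
We cannot avoid an exponential number of constraints, whichever member of each
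class we choose to keep.

\begin{mytheorem} \label{expo}
For all $t,r\geq 1$, there is a group on $m=4tr$ values for which every sound
collection of fewer than $2^t$ set precedence constraints accepts at least $2^r$
words in some class.
\end{mytheorem}
\myproof
We start with $r=1$. Arrange the values in $t$ columns, each made up of two
pairs. A symmetry selects some pairs and swaps the two values within each. We
allow the selections with exactly one pair in every column, and those with an
even number of pairs in every column. These form a group $\Gamma$ whose orbits
are the pairs. We show that an exact collection for $\Gamma$ has at least $2^t$
constraints.

Let $S$ be any of the $2^t$ selections with one pair in every column, and let $U$
be the set of its $2t$ values. The only non-trivial member of $\Gamma[U]$ swaps
all the pairs in $S$. As $V\setminus U$ is a union of orbits, soundness gives an
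accepted word $w$ that lists it. By Theorem \ref{extend}, each pair in $S$ has
exactly one value that may follow $w$. Fix a pair $P\in S$, and let $a\in P$ be
the value for which $wa$ is rejected. As $w$ is accepted, the violated constraint
$A\prec B$ has $a\in B$ and $A\subseteq U$.

We claim that $A$ meets every pair in $S$. The set $(V\setminus U)\cup P$ is a
union of orbits, so some accepted word lists it. This word contains $a$, and
hence a value in $A$. Thus $A$ meets $P$. In any other pair of $S$, take the
value $b$ for which $wb$ is accepted. The group $\Gamma[U\setminus\{b\}]$ is
trivial, so $wba$ is accepted by Theorem \ref{extend}. Thus $b\in A$. This proves
the claim. The pairs that meet $A$ are therefore precisely those in $S$, and
different selections require different constraints.

For general $r$, take the direct product of $r$ copies of $\Gamma$ on disjoint
sets $V_1,\ldots,V_r$. Consider a sound collection of fewer than $2^t$
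constraints. On words over $V_j$, the constraint $A\prec B$ is equivalent to
$A\cap V_j\prec B\cap V_j$. These restricted constraints are sound for $\Gamma$,
and too few to be complete. Hence there are two distinct symmetric accepted words
over $V_j$. Choose one of the two for each $j$, and concatenate them. A
concatenation of accepted words satisfies every constraint in the collection. We
thus obtain $2^r$ accepted words in one class.
\myqed

Taking $r=1$, exactness may need $2^{m/4}$ constraints. Taking $t=r$, any sound
collection of fewer than $2^{\sqrt{m}/2}$ constraints may leave $2^{\sqrt{m}/2}$
symmetric solutions. These are limits of precedence, and not of static methods as
a whole. For any group, we can check $\valsym$ in polynomial time by computing
stabilizers, as in \cite{getree}.

\section{Local consistency}

We return to hierarchical groups, and ask how well Puget's decomposition
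propagates. Walsh proved that singleton arc consistency prunes all symmetric
values when all values are interchangeable, but that no fixed level of
consistency suffices when there are many interchangeable pairs \cite{wcp07}. We
show that one parameter explains both results.

The \emph{width} of $\Sigma$ is the largest number of non-trivial orbits of any
$\Sigma[U]$. The geometric groups are those of width at most one. Call a value
\emph{inner} iff it has a child in Puget's forest. Suppose $\Sigma$ is
hierarchical. By the proof of Theorem \ref{equiv}, every $U$ is the image of a
union of disjoint subtrees, and the orbits of $\Sigma[U]$ are the images of these
subtrees. Hence the width is the largest number of inner values with pairwise
disjoint subtrees.

The $X_i$ now have arbitrary domains. A \emph{support} is an assignment from
these domains that satisfies $\valsym$. By Theorem \ref{lex}, this means that
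each value which is used, other than a root, is preceded by its parent. We use
the following characterization from \cite{kv}. Enforcing strong $j$-consistency
succeeds iff there is a non-empty family of consistent assignments, each to at
most $j$ variables, that is closed under restriction, and in which any member on
fewer than $j$ variables extends to any further variable.

\begin{mytheorem} \label{upper}
Let $\Sigma$ be hierarchical with width $k\geq 1$. Enforcing strong
$(k+1)$-consistency on Puget's decomposition succeeds iff
$\valsym(\Sigma,[X_1,\ldots,X_n])$ has a support.
\end{mytheorem}
\myproof
A support gives a solution of the decomposition, whose restrictions form a
suitable family. Conversely, suppose we have such a family.

For $k=1$, we adapt the greedy argument in \cite{wcp07}. The family gives
non-empty arc consistent domains. Let $z_v$ be the least value in the domain of
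$Z_v$. If $u$ is the parent of $v$, then $z_u<z_v$. The inner values lie on one
path, so their numbers $z_u$ are distinct. For each inner $u$ with $z_u\leq n$,
assign $u$ to the variable at position $z_u$. Arc consistency ensures that $u$ is
in its domain. Give the other $X_i$ any values from their domains. If $X_i=v$,
then $z_v\leq i$ by arc consistency, so the parent of $v$, if any, is used
earlier. We thus have a support.

For $k\geq 2$, we assign the $X_i$ from left to right. Before step $i$, let $Q$
be the set of unused inner values that are roots or have a parent already used.
We maintain two conditions. First, the prefix assigned so far is accepted. The
subtrees of the values in $Q$ are then disjoint, so $|Q|\leq k$. Second, we hold
a member $h$ of the family on the variables $Z_u$, $u\in Q$, with every
$h(Z_u)\geq i$. Such an $h$ exists for $i=1$.

At step $i$, we extend $h$ to $X_i$, and assign $X_i$ the value $v$ that it
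receives. Suppose $v$ were a proper descendant of some $u\in Q$. Restrict $h$ to
$Z_u$ and $X_i$, and extend it to $Z_v$, which gets a value at most $i$. Drop
$X_i$ and climb from $v$ towards $u$, each time adding the variable of the parent
and dropping that of the child. We keep $Z_u$ throughout, and so use at most
three variables. The values decrease as we climb. On reaching a child of $u$ we
find $h(Z_u)<i$, a contradiction. Hence $v$ is a root or its parent has been
used, and the prefix remains accepted.

Every $u\in Q$ other than $v$ has $h(Z_u)>i$, because $Z_u=i$ implies $X_i=u$. We
now drop $X_i$ from $h$. If $v\notin Q$, then $Q$ is unchanged and we are done.
Otherwise, the new set $Q'$ is obtained by replacing $v$ with its inner children.
We extend $h$ to their variables, which is possible as $|Q'|+1\leq k+1$. They
receive values greater than $h(Z_v)\geq i$. We then drop $Z_v$. Both conditions
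now hold for step $i+1$. After $n$ steps, we have a support.
\myqed

We can apply this test after assigning any one value to any one variable. In
particular, singleton arc consistency on Puget's decomposition achieves
generalized arc consistency on $\valsym$ for every geometric group. The level of
consistency in Theorem \ref{upper} is within one of the best possible for each
group. To show this, we use a pigeonhole construction like that in \cite{wcp07}.

\begin{mytheorem}
Let $\Sigma$ be hierarchical with width $k\geq 2$. For some $n$, there are
domains on which $\valsym(\Sigma,[X_1,\ldots,X_n])$ has no support, but enforcing
strong $(k-1)$-consistency on Puget's decomposition succeeds.
\end{mytheorem}
\myproof
Take inner values $u_1,\ldots,u_k$ with disjoint subtrees, and a child $c_j$ of
each $u_j$. The first variables are fixed to the values outside these subtrees,
in increasing order. The next $k-1$ variables, the \emph{slots}, have the domain
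$\{u_1,\ldots,u_k\}$. The last $k$ variables are fixed to $c_1,\ldots,c_k$. There
is no support, as each $u_j$ needs a slot of its own.

Fill the slots with distinct values in any way, so that just one $u_j$ is left
out. Give every $Z_v$ except $Z_{u_j}$ its first position or its dummy value.
This satisfies every constraint that does not involve $Z_{u_j}$. Let the family
consist of all restrictions of such assignments to at most $k-1$ variables. Only
the slots and the variables $Z_{u_l}$ depend on the filling, and each of them
records one match between a slot and a value. A member on at most $k-2$ variables
records at most $k-2$ matches. We can therefore match any further slot or any
further $u_l$, and then complete the filling. The member thus extends to any
further variable.
\myqed

\section{Related work}

Law and Lee introduced value precedence as a global constraint \cite{llcp04}.
Van Hentenryck {\it et al.} gave search procedures for several kinds of
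interchangeable values \cite{hfpa}, and Walsh gave precedence constraints for
partial and wreath interchangeability \cite{wecai06}. These correspond to the
cases of Theorem \ref{main} in which the geometric groups are symmetric groups.
Puget ordered the basic orbits for all different problems \cite{pijcai05}, and
carried this over to surjections \cite{pcp05}. He later proposed a different
global constraint for arbitrary value symmetries \cite{paaai06}. The forest
itself is essentially Jerrum's labelled branching \cite{jerrum}. The theorems
about Puget's decomposition in \cite{wcp07} concern interchangeable values, and
are not affected by our negative results. Katsirelos {\it et al.} found a
separate difficulty with the decomposition, namely that it can be unsound when
combined with constraints that break variable symmetry \cite{knw}.

In integer programming, the same inequalities are posted on the original
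variables \cite{lo,salvagnin}. Verschae {\it et al.} showed that they can leave
exponentially many symmetric 0/1 vectors \cite{vvn}. For variable symmetry, Luks
and Roy used groups with orbits of size two to prove exponential lower bounds on
lex-leader formulas \cite{lr}. Theorem \ref{expo} uses groups of the same kind,
but concerns value symmetry and does not prescribe which member of a class is
kept. Geometric groups are due to Cameron and Deza \cite{cd}. Finally, the sweep
in Theorem \ref{upper} resembles the pebbling of acyclic graphs by Fortune
{\it et al.} \cite{fhw}.

\section{Conclusion}

When values may be left unused, precedence constraints along a fixed variable
ordering can break all value symmetry exactly for the groups built from geometric
groups by direct and wreath products. A solver can recognize these groups in
polynomial time, and then post Puget's constraints under any numbering of the
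values. The width of the group determines, to within one, how much local
consistency is needed to detect dead ends. For any other group, dummy values
leave symmetric solutions on some problems, and even set precedence may need
exponentially many constraints.

Our classification does not cover arbitrary binary constraints on the $Z_v$,
which can handle further groups. Consider the maps $v\mapsto av+b \pmod 7$ with
$a\in\{1,2,4\}$. This group is not hierarchical, as the orbit $\{1,2,4\}$ of the
stabilizer of 0 is not a Jordan set. However, it maps each unordered pair of
values to $\{0,1\}$ in exactly one way. We therefore obtain exact constraints by
requiring that 0 and 1 precede all other values, and that 0 is used whenever 1
is. Which groups can be broken by binary constraints of this more general kind
remains open.

\end{document}
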